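# Bounding Causal Effects of Arbitrary Treatments with a Finite Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states an unobserved confounder needs in order to represent a randomized trial with non-compliance. For $m$ assignment arms, a finite treatment domain $\mathcal X$ and a continuous outcome, Zhang and Bareinboim (2021) showed that $|\mathcal X|^m$ states preserve both the data and the causal effect. We remove the dependence on the treatment domain. For arbitrary treatments and outcomes, including continuous ones, the data and the effects of $r$ chosen treatments are reproduced exactly with $N^*+7m^2$ states, where
$$N^*=(m+2)2^{m-1}+r(2^m-1)-3m+1 .$$
We also construct trials in which no model with fewer than $N^*$ states attains the sharp causal bound. For two arms, the optimal number is exactly $3r+3$. For a fixed finite outcome domain, a number polynomial in $m$ and $r$ suffices.

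## Introduction

An experimenter can randomize which treatment is offered, but often not which one is taken. The treatment and the outcome may then share unobserved causes, so that the data confine a causal effect to an interval without determining it (Robins 1989; Manski 1990). The endpoints are extrema over all causal models that agree with the data. Nothing is known about the confounder in these models, not even its domain.

The usual remedy is to replace the confounder with a finite one. Balke and Pearl (1997) did so by listing response types. Dimension arguments later gave finite confounders for general diagrams with finite observed variables (Rosset, Gisin, and Wolfe 2018; Zhang, Tian, and Bareinboim 2022). Those counts become infinite when the outcome is continuous. Zhang and Bareinboim (2021, Thm. 1) handled this case by taking as the confounder the list of treatments that a subject would receive in the $m$ arms. This uses $|\mathcal X|^m$ states. For continuous treatments, recent finite constructions provide approximations (Zhang, Chen, and Bareinboim 2026; Chen, Ruan, and Zhang 2026).

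This paper shows that the size of the treatment domain need not enter the count, and determines the worst-case count up to an additive $7m^2$. There are three contributions. (1) We give an exact finite representation for arbitrary treatment and outcome domains, whose size depends only on the numbers of arms and of queried treatments. (2) We prove a nearly matching lower bound, which is exact for two arms. (3) For finite outcome domains, we give a representation of polynomial size, again for arbitrary treatments. All proofs are in the appendix.

### Preliminaries

The instrument $Z$ takes values in $[m]=\{1,\dots,m\}$, called *arms*. The treatment and outcome domains $\mathcal X,\mathcal Y$ are standard Borel spaces. An *instrumental variable (IV) model* consists of an exogenous variable $U$, independent of $Z$, and measurable functions $f_X,f_Y$. Its potential treatments and outcomes are $X_z=f_X(z,U)$ and $Y_x=f_Y(x,U)$. The *observed law* $P_z$ of arm $z$ is the law of $(X_z,Y_{X_z})$.

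Fix a set $T\subseteq\mathcal X$ of $r\ge0$ *targets*. For example, $r=1$ for a mean $E[Y_x]$ and $r=2$ for an average treatment effect. Two IV models are *$T$-equivalent* if they have the same observed laws and the same law of $Y_x$ for each $x\in T$.

## New Representations for Causal Bounds

### Finite-State Instrumental Variable Models

**Definition 1 ($N$-State Model).** An $N$-state model has a confounder $W\in[N]$ with law $\pi$, a treatment kernel $a(dx\mid z,u)$ and an outcome kernel $b(dy\mid x,u)$. It induces
$$P_z(dx,dy)=\sum_{u}\pi_u\,a(dx\mid z,u)\,b(dy\mid x,u),\qquad P(Y_x\in dy)=\sum_u\pi_u\,b(dy\mid x,u).\tag{1}$$

This is an IV model in which $U$ consists of $W$ and independent noises for the two kernels. When $\mathcal X$ is finite, all the $X_z$ and $Y_x$ may be taken mutually independent given $W$. The restricted IV model of Zhang and Bareinboim is the case $W=(X_1,\dots,X_m)$. Put
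$$N^*=N^*(m,r)=(m+2)2^{m-1}+r(2^m-1)-3m+1 .$$

**Theorem 1.** *For any domains $\mathcal X,\mathcal Y$, every IV model is $T$-equivalent to a model with at most $N^*+7m^2$ states. If $m=2$, then $N^*=3r+3$ states suffice.*

By Thm. 1, any function of the target laws has the same identified set over these finite-state models as over all IV models. In a two-arm trial, three states explain the data, six give the sharp bounds on $E[Y_x]$, and nine give the sharp bounds on an average treatment effect. This holds even for a continuous dose and outcome, with no smoothness or monotonicity assumption.

### Optimality

The next result shows that almost no further saving is possible, even when only a single linear query has to be preserved.

**Theorem 2.** *Let $m\ge1$, $r\ge0$, $|\mathcal X|=m+r$ and $\mathcal Y=[0,1]$. Let $\theta=\sum_{x\in T}\eta_xE[Y_x]$, with every $\eta_x\ne0$. There is an IV model $M$ such that:*

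1. *$M$ minimizes $\theta$ among all IV models with its observed laws;*
2. *every $N$-state model with the same observed laws and the same $\theta$ has $N\ge N^*$.*

On these domains the $N$-state models form a compact set in the weak topology, and Eq. (1) is continuous. So for $N<N^*$, minimizing $\theta$ over $N$-state models is either infeasible or returns a "lower bound" strictly above the true value.

Together, the two theorems show that the smallest number of states that always suffices is
$$\Big(\frac m2+r+1\Big)2^m-r+O(m^2),$$
uniformly in $r$. Table 1 gives some values.

| Arms $m$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Restricted IV model, 20 treatments | 400 | 8,000 | $3.2\times10^6$ | $\approx10^{13}$ |
| Sufficient for any treatment domain (Thm. 1) | 6 | 82 | 304 | 7,838 |
| Necessary in the worst case (Thm. 2) | 6 | 19 | 129 | 7,138 |

Table 1: Confounder states for one target effect $E[Y_x]$.

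### Finite Outcomes

The factor $2^m$ is the cost of matching a rich outcome distribution exactly. It disappears for a fixed finite outcome domain.

**Theorem 3.** *If $|\mathcal Y|=n$, then for any $\mathcal X$, every IV model is $T$-equivalent to a model with at most $n(m^2+mr+r)+8m^2$ states.*

Replacing an outcome $Y\in[0,1]$ with a Bernoulli variable of mean $Y$ preserves all means. Hence $O(m^2+mr)$ states reproduce the treatment laws, the regressions $E[Y\mid x,z]$ and the target means. These are the quantities that enter the linear program of Zhang and Bareinboim.

**Comparison with Existing Methods.** To our knowledge, $|\mathcal X|^m$ was the best published exact count for continuous outcomes. For finite outcomes, the Carathéodory argument of Rosset, Gisin, and Wolfe (2018) gives order $m|\mathcal X|n$ states. Both counts grow without bound in $|\mathcal X|$, though they can be smaller than ours when $\mathcal X$ is small. Song et al. (2024) characterize the categorical IV model by inequalities on the joint law of the potential outcomes, an object with $n^{|\mathcal X|}$ entries.

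Our proofs borrow four ideas.

- We record the set of arms in which each treatment is taken, as in the binary response matrices of Heckman and Pinto (2018).
- The last step of Lem. 2 is a variant of Carathéodory's argument.
- An atomless treatment lets different arms use different treatment values. This observation underlies the non-testability conjecture of Pearl (1995) and its proof by Gunsilius (2021).
- Eq. (4) is the envelope inequality used by Kitagawa (2021).

The new ingredients are the exchange arguments of Lems. 1 and 2 and the staircase construction behind Thm. 2.

## Conclusions

We showed that a trial with finitely many arms, together with finitely many target effects, is represented exactly by a confounder whose size does not depend on the treatment or outcome domain. The worst-case size lies between $N^*$ and $N^*+7m^2$, and equals $N^*$ for two arms. Its exact value for $m\ge3$ remains open, as does the optimality of Thm. 3. Our results concern representation. Optimization over Eq. (1) is not convex, and we make no claim about its running time.

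## Appendix. Proofs

The *cell* of a treatment $x$ is the random set $S_x=\{z:X_z=x\}$. Write $w(x,S)=P(S_x=S)$. Since $\sum_{s=0}^m\binom ms(m-s+1)=(m+2)2^{m-1}$, we have
$$\beta:=r(2^m-1)+\sum_{s=2}^m\binom ms(m-s+1)=N^*-(m-1)^2-1.\tag{2}$$

### Proofs of Theorems 1 and 3

We begin with three lemmas in which $\mathcal X$ and $\mathcal Y$ are finite. A *unit* is a value of $((X_z)_z,(Y_x)_x)$, and we identify an IV model with a distribution on units. The models that are $T$-equivalent to a given one form a polytope. Call a model *maximal* if it maximizes, over this polytope, the expected number of distinct treatments among $X_1,\dots,X_m$. Define
$$H_{z,s}=\{x\notin T: P(X_z=x,\ |S_x|\ge s)>0\}.$$

**Lemma 1.** *In a maximal model, $|H_{z,s}|\le m-s+1$ for all $z$ and $2\le s\le m+1$.*

*Proof.* Fix $z$ and consider only units of positive probability. Form a directed graph on $V=\{x\notin T:P(X_z=x)>0\}$. Each unit with $X_z=x\in V$ draws an arc from $x$ to every $x'\in V$ that it takes in no arm.

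We claim that an arc drawn out of $x$ by a unit with $|S_x|\ge2$ lies on no directed cycle. Suppose that $x_1\to\dots\to x_k\to x_1$ is such a cycle, with distinct vertices. Let the unit $\omega_i$ draw the arc out of $x_i$, with $|S_{x_1}|\ge2$ in $\omega_1$. Modify a small mass $\varepsilon$ of each $\omega_i$ by setting $X_z=x_{i+1}$ and copying $Y_{x_{i+1}}$ from $\omega_{i+1}$, with indices modulo $k$.

The observations in arm $z$ are permuted cyclically. The other arms are unaffected, because $\omega_i$ did not take $x_{i+1}$. No target outcome changes. The number of distinct treatments falls in no unit and rises in $\omega_1$. This contradicts maximality and proves the claim.

If $H_{z,s}$ is nonempty, choose $x\in H_{z,s}$ from which the fewest vertices are reachable, counting $x$ itself. Every $x'\in H_{z,s}$ reachable from $x$ then has the same reachable set, and so can reach $x$. Let $\omega$ be a unit with $X_z=x$ and $|S_x|\ge s$. If $\omega$ did not take some $x'\in H_{z,s}$, it would draw an arc $x\to x'$ lying on a cycle. So $\omega$ takes every member of $H_{z,s}$. It takes at most $m-s+1$ distinct treatments. ∎

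Lem. 1 limits the treatments that are shared between arms. The next lemma handles the others, of which there may be arbitrarily many.

Fix a finite set of *patterns*. A pattern $\sigma$ declares some arms *fixed* and assigns a treatment to each of them. Its other arms are *free*. It also carries a vector $\phi(\sigma)\in\mathbb R^D$.

A *state* $u$ consists of a pattern $\sigma_u$, a weight $\pi_u\ge0$ and, for each free arm $z$, a measure $\alpha_{u,z}$ on $\mathcal X$ of mass $\pi_u$. We require *separation*: within a state, the supports of these measures are pairwise disjoint and contain no treatment of a fixed arm. We say that $u$ *uses $x$ through $z$* if $z$ is fixed at $x$, or if $z$ is free and $\alpha_{u,z}(x)>0$.

A *system* is a finite list of states whose weights sum to one. Its *totals* are
$$\sum_u\pi_u\phi(\sigma_u)\qquad\text{and}\qquad\mu_z=\sum_{u:\ z\text{ free}}\alpha_{u,z}\quad(z\in[m]).$$

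**Lemma 2.** *For every system, there is one with the same totals and at most $D+1+m(8m-7)$ states.*

*Proof.* Let $N$ be the least number of states in a system with the given totals. In every such $N$-state system, all weights are positive. These systems form a compact set, since there are finitely many patterns and separation is a closed condition. Choose one that maximizes $\sum_u\pi_u^2$.

For each arm $z$, let $\Gamma_z$ be the bipartite graph between the states in which $z$ is free and the treatments with $\mu_z(x)>0$. Its edges are the pairs with $\alpha_{u,z}(x)>0$. It has no isolated vertices. Let $k_z$ be its number of components. Keeping the patterns, weights and totals, choose the measures $\alpha$ to minimize $\sum_zk_z$ and, subject to that, the total number of edges.

*Step 1: any $v$ vertices of $\Gamma_z$ span at most $2v$ edges.* Suppose not, and fix a spanning forest of $\Gamma_z$. More than $v$ of the spanned edges lie outside the forest, so they contain a cycle, necessarily even. Alternately add and subtract mass around this cycle until an edge vanishes. Weights, totals and separation are preserved. The forest survives, so $k_z$ is unchanged. This contradicts the minimality of the number of edges.

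*Step 2: $k_z\le8m-7$.* Write $k=k_z$ and pick an edge $(u_i,x_i)$ in each component. Suppose, for some $i\neq j$, that $u_i$ does not use $x_j$ and $u_j$ does not use $x_i$. Move a small mass from each of $(u_i,x_i),(u_j,x_j)$ to $(u_i,x_j),(u_j,x_i)$, keeping the old edges. This preserves weights, totals and separation, and it merges two components, a contradiction.

So $u_i$ uses $x_j$ for at least $k(k-1)/2$ ordered pairs $i\ne j$. None of these uses is through $z$. Consider another arm $z'$, free in $h$ of the states $u_i$. By Step 1, it accounts for at most $2(h+k)+(k-h)\le4k$ uses. Hence $k(k-1)/2\le4k(m-1)$, which gives the claim.

*Step 3: $N\le D+1+\sum_zk_z$.* Otherwise there is a nonzero $\delta\in\mathbb R^N$ with $\sum_u\delta_u\phi(\sigma_u)=0$, with $\sum_u\delta_u=0$, and with zero sum over the states of each component of each $\Gamma_z$.

In a connected bipartite graph, any vertex values with equal sums on the two sides are the vertex sums of some real edge weighting. To see this, eliminate the leaves of a spanning tree one at a time. So there are weightings $\Delta_z$ of the edges of $\Gamma_z$ that sum to $\delta_u$ at each state $u$ and to zero at each treatment. For small $\varepsilon$, both $(\pi\pm\varepsilon\delta,\ \alpha\pm\varepsilon\Delta)$ are systems with the given totals. One of them has a larger $\sum_u\pi_u^2$, a contradiction. ∎

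A system with positive weights defines a treatment kernel. Take $a(\cdot\mid z,u)$ to be the point mass at the assigned treatment if $z$ is fixed, and $\alpha_{u,z}/\pi_u$ if $z$ is free.

Call $x\notin T$ *tagged* if there are distinct outcomes $e_1,\dots,e_m$ such that $Y_x=e_z$ almost surely on $\{X_z=x\}$, for each $z$. This is a property of the observed laws, and it forces $|S_x|\le1$ almost surely.

**Lemma 3.** *Every IV model on finite domains is $T$-equivalent to a model with at most the following number of states:*

1. *$N^*+7m^2$ in general;*
2. *$3r+3$ if $m=2$;*
3. *$n(m^2+mr+r)+8m^2$ if the outcomes of all untagged treatments lie in a set $\mathcal Y_0$ of size $n$.*

*Proof.* Pass to a maximal $T$-equivalent model.

*Part 1.* Let the pattern of a unit be its list of pairs $(x,S_x)$ for which either $|S_x|\ge2$, or $x\in T$ and $S_x\neq\emptyset$. The arms in these cells are fixed. Let $\phi$ be the indicator vector of the list.

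A free arm forms a cell by itself. So the model defines a system with one state per unit, in which each $\alpha_{u,z}$ is concentrated on $X_z$. Its totals are the numbers $w(x,S)$ for the pairs just described, together with $\mu_z(x)=w(x,\{z\})$ for $x\notin T$ and $\mu_z(T)=0$.

We show that any system with these totals gives a $T$-equivalent model. Discard states of weight zero. Let $\kappa(\cdot\mid x,S)$ be the law of $Y_x$ given $S_x=S$, chosen arbitrarily if $w(x,S)=0$. Let $S_x(u)$ be the set of arms through which $u$ uses $x$, and put $b(\cdot\mid x,u)=\kappa(\cdot\mid x,S_x(u))$. By separation, a nonempty $S_x(u)$ is either a cell of the pattern or a single free arm. The totals therefore give
$$\sum_{u:\,S_x(u)=S}\pi_u\,a(x\mid z,u)=I_{z\in S}\,w(x,S).$$
Multiplying by $\kappa(y\mid x,S)$ and summing over $S$ recovers $P_z(x,y)$. For $x\in T$, the totals give $\sum_{u:S_x(u)=S}\pi_u=w(x,S)$ for nonempty $S$, and hence also for $S=\emptyset$. This recovers the law of $Y_x$.

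Now keep only the patterns and coordinates of positive probability. If $x\notin T$, $|S|\ge2$ and $w(x,S)>0$, then $x\in H_{z,|S|}$ for any $z\in S$. So Lem. 1 gives $D\le\beta$. By Lem. 2 and Eq. (2), the number of states needed is at most $N^*+7m^2-5m-1$.

*Part 2.* We construct a system with the totals of Part 1. Below, $\tau$ and $\tau'$ denote distinct targets.

*Case 1: $P(X_1=X_2=x_0)>0$ for some $x_0\notin T$.* By Lem. 1, $x_0$ is unique. We claim that every unit of positive probability with $X_1\ne X_2$ takes $x_0$. Otherwise, take equal small masses of two units with treatments $(x_0,x_0)$ and $(x,x')$, where $x_0,x,x'$ are distinct. Exchange their values of $X_2$ and of $Y_{x'}$, and copy $Y_{x_0}$ from the first unit to the second. The observed and target laws are preserved. The two units' combined count of distinct treatments rises from 3 to 4, contradicting maximality.

Thus $(X_1,X_2)$ has one of the forms
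$$(\tau,\tau),\ (\tau,x_0),\ (x_0,\tau),\ (x_0,x_0),\ (x_0,*),\ (*,x_0),$$
where $*$ ranges over the treatments outside $T\cup\{x_0\}$. The units of each form can be pooled into one separated state. This gives $3r+3$ states.

*Case 2: there is no such $x_0$.* For distinct non-targets $x,x'$, moving equal mass from the treatment pairs $(\tau,\tau'),(x,x')$ to $(\tau,x'),(x,\tau')$ preserves the totals. Do so repeatedly, exhausting a pair each time, until one of the first two kinds disappears.

Suppose that no pair $(x,x')$ remains. Whenever an arm is free, the other arm is then fixed at a target. So we may take $\alpha_{u,z}=\pi_u\mu_z/\mu_z(\mathcal X)$ for every free arm. The totals now amount to $3r+2$ linear equations in $\pi$: one for each target and nonempty cell, and one for each $\mu_z(\mathcal X)$. These equations imply $\sum_u\pi_u=1$. A basic nonnegative solution has at most $3r+2$ positive weights.

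Suppose instead that no pair $(\tau,\tau')$ remains. The pairs that contain a target pool into $3r$ states. Let the remaining pairs have mass $\rho$ and marginal measures $p_1,p_2$. The loads $p_1(x)+p_2(x)$ are at most $\rho$ and sum to $2\rho$. Start from singleton groups of treatments, and merge the two lightest groups as long as there are at least four. This leaves at most three groups $G_i$, each of load at most $\rho$.

The inequalities $p_1(G_i)\le\rho-p_2(G_i)$ are Hall's conditions for a nonnegative matrix $\gamma$ with zero diagonal, row sums $p_1(G_i)$ and column sums $p_2(G_j)$. Let state $i$ have weight $p_1(G_i)$ and two free arms, with
$$\alpha_{i,1}=p_1|_{G_i},\qquad\alpha_{i,2}=\sum_j\gamma_{ij}\,p_2(\cdot\mid G_j).$$
These states are separated and reproduce $p_1,p_2$. There are at most three of them.

*Part 3.* Declare arm $z$ of a unit fixed if $X_z\in H_{z,2}\cup T$. Let the pattern record the fixed arms, their treatments, and the outcomes of those treatments and of all targets. A free arm again forms a cell by itself. So the units of positive probability form a system, with $\mu_z(x)=P(X_z=x)$ outside $H_{z,2}\cup T$ and $\mu_z(x)=0$ on it.

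For each $y\in\mathcal Y_0$, let $\phi$ contain the indicators of $\{X_z=x,Y_x=y\}$ for $z\in[m]$ and $x\in H_{z,2}\cup T$, and of $\{Y_x=y\}$ for $x\in T$. None of these treatments is tagged, so by $T$-equivalence all recorded outcomes lie in $\mathcal Y_0$. Lem. 1 gives $D\le n(m(m-1+r)+r)$, and Lem. 2 gives a system of the stated size.

In this system, let $b(\cdot\mid x,u)$ be the point mass at the recorded outcome of $x$ if there is one. Let it be $P_z(\cdot\mid x)$ if $\alpha_{u,z}(x)>0$, and arbitrary otherwise. This is unambiguous, by separation and $\mu_z(T)=0$. The totals of $\phi$ reproduce the target laws, and $P_z(x,y)$ for $x\in H_{z,2}\cup T$. The totals $\mu_z$ reproduce $P_z(x,y)$ for all other $x$. ∎

*Proof of Theorems 1 and 3.* We reduce to Lem. 3 in three steps, none of which increases the number of states. Thm. 3 needs only Steps 2 and 3.

*Step 1: reduction to finite outcomes.* For nonempty $S$ and $z\in S$, consider the event $\{S_{X_z}=S\}$. Neither the event nor the value of $(X_z,Y_{X_z})$ on it depends on the choice of $z\in S$. Disintegrate the law of this pair, restricted to the event, as $\nu_S(dx)\kappa(dy\mid x,S)$. For $x\in T$, let $\kappa(\cdot\mid x,\emptyset)$ be the law of $Y_x$ given $S_x=\emptyset$. Let $\kappa$ be a fixed law wherever it is undefined. Then
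$$P_z(dx,dy)=\sum_{S\ni z}\nu_S(dx)\kappa(dy\mid x,S),\qquad P(Y_x\in dy)=\sum_Sw(x,S)\kappa(dy\mid x,S)\quad(x\in T).$$

Consider the model with the same treatments and with outcomes $Y'_x=S_x$. It has finitely many outcomes, observed laws $I_{z\in S}\nu_S(dx)$ and target laws $w(x,\cdot)$. Take any $N$-state model that is $T$-equivalent to it, and compose its outcome kernel with $\kappa$. By the display, the result is $T$-equivalent to the original model.

*Step 2: reduction to countable treatments.* Let $\mathcal Y$ be finite. Let $A$ be the countable set consisting of $T$ and the atoms of $X_1,\dots,X_m$, and let $C=\mathcal X\setminus A$. The restriction $\lambda_z$ of the law of $X_z$ to $C$ is atomless. By Lyapunov's theorem in the form of Dvoretzky, Wald, and Wolfowitz (1951), finitely many finite atomless measures admit a common equipartition. So there is a measurable partition $C_1,\dots,C_m$ of $C$ with $\lambda_z(C_j)=\lambda_z(C)/m$ for all $z,j$.

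Introduce new treatments $\xi_1,\dots,\xi_m$ and new outcomes $e_1,\dots,e_m$, indexed modulo $m$. Let $J$ be uniform on $[m]$ and independent of $U$. Define a model on $A\cup\{\xi_1,\dots,\xi_m\}$ by
$$X'_z=\begin{cases}X_z&\text{if }X_z\in A,\\ \xi_{z+J}&\text{otherwise,}\end{cases}\qquad Y'_x=Y_x\ \ (x\in A),\qquad Y'_{\xi_j}=e_{j-J}.$$
Each $\xi_j$ is tagged, and $P(X'_z=\xi_j)=\lambda_z(C_j)$.

Suppose that $(\pi,a',b')$ is $T$-equivalent to this model. Convert it to the original domains as follows.

- On $A$, keep both kernels, replacing the new outcomes with a fixed old one. The new outcomes have probability zero there, under both the observed laws and the target laws.
- When $a'$ returns $\xi_j$ in arm $z$, draw the treatment from $\lambda_z(\cdot\mid C_j)$. If $\lambda_z(C_j)=0$, this case has probability zero and any treatment will do.
- For $x\in C_j$, draw from $b'(\cdot\mid\xi_j,u)$. If the result is some $e_z$, return a draw from $P_z(\cdot\mid x)$. Otherwise return a fixed outcome.

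The outcome kernel depends only on $x$ and $u$. In arm $z$, the symbol $\xi_j$ has probability $\lambda_z(C_j)$ and is almost surely followed by $e_z$. So the new observed law on $C_j\times\mathcal Y$ is $\lambda_z(dx)P_z(dy\mid x)$, as required.

*Step 3: reduction to finite treatments.* Let $\mathcal X$ be countably infinite and $\mathcal Y$ finite. Condition on the event that all $X_z$ lie among the first $k$ treatments. Take $k$ large enough that these include $T$ and the event has probability at least $1/2$. Tagged treatments remain tagged. Lem. 3 gives equivalent models $(\pi^k,a^k,b^k)$ with $N$ states, where $N$ is the relevant bound and zero weights are allowed. Extend $a^k$ by zero, and $b^k$ arbitrarily, to all treatments.

Along a subsequence, all of the countably many coordinates converge, say to $(\pi,a,b)$. We have $\pi^k_ua^k(x\mid z,u)\le2P(X_z=x)$. Dominated convergence therefore gives $\sum_xa(x\mid z,u)=1$ whenever $\pi_u>0$. Discard the other states. The probability of the conditioning event tends to one, and Eq. (1) passes to the limit at each $(x,y)$. The limit model is thus $T$-equivalent to the unconditioned model. ∎

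### Proof of Theorem 2

Label the non-target treatments $1,\dots,m$. In a vector $t\in\mathcal X^m$, call $x$ *special* if it is a non-target with $|S_x|\ge2$ or a target with $S_x\ne\emptyset$. Call $t$ a *staircase* if it has at most one special treatment, and the non-targets that it uses are exactly $1,\dots,k$ for some $k\ge0$. In a staircase, every non-target $x$ has $|S_x|\le m-x+1$.

*Step 1: an inequality that singles out staircases.* Let $v_j=(m+1)^{-j}$ for $j\in[m]$. Let $L(s)$ be the sum of the $s$ smallest of these numbers. Put $g_x(0)=0$ and, for $s\ge1$,
$$g_x(s)=v_x+L(s-1)\quad(x\notin T),\qquad g_x(s)=L(s)\quad(x\in T).$$
We claim that every $t\in\mathcal X^m$ satisfies
$$\sum_xg_x(|S_x|)\le L(m),\quad\text{with equality exactly when $t$ is a staircase.}\tag{3}$$

Suppose that $t$ uses $k$ non-targets. Their values $v_x$ sum to at most $v_1+\dots+v_k$, with equality exactly when they are $1,\dots,k$. The arguments of $L$ sum to $m-k$, and $L(i)+L(j)<L(i+j)$ for $i,j\ge1$. So the $L$-terms sum to at most $L(m-k)$, with equality exactly when at most one treatment is special. Since $v_1+\dots+v_k+L(m-k)=L(m)$, Eq. (3) follows.

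For $x\notin T$, the ratio $g_x(s)/s$ is strictly decreasing on $1\le s\le m-x+1$. Indeed, for $1\le s\le m-x$,
$$g_x(s+1)-g_x(s)=v_{m-s+1}\le v_{x+1}<v_x/s\le g_x(s)/s .$$

*Step 2: the model $M$.* Let $\chi(t)$ be the indicator vector of the pairs $(x,S_x)$ of $t$ with $S_x\ne\emptyset$. The staircases without a special treatment are the permutations of $[m]$. Their vectors are the permutation matrices, which span a space of dimension $(m-1)^2+1$.

The possible special pairs $(x,S)$ are those with $x\in T$ and $S\ne\emptyset$, and those with $x\notin T$ and $2\le|S|\le m-x+1$. There are $\beta$ of them, and each is the only special pair of some staircase. So the staircase vectors $\chi(t)$ span a space of dimension at least $\beta+(m-1)^2+1=N^*$.

Their convex hull therefore has dimension at least $N^*-1$. It cannot be covered by finitely many sets of dimension at most $N^*-2$. So there is a distribution $q$ on staircases such that $w=E_q[\chi(t)]$ is not a convex combination of fewer than $N^*$ staircase vectors.

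Choose distinct numbers $y_S\in(0,1)$ for the nonempty sets $S\subseteq[m]$. In $M$, draw $(X_z)_z$ from $q$ and put $Y_x=y_{S_x}$ when $S_x\ne\emptyset$. When $S_x=\emptyset$, put $Y_x=1$ if $x\in T$ and $\eta_x<0$, and put $Y_x=0$ otherwise. The observed laws are $P_z(x,y_S)=I_{z\in S}\,w(x,S)$.

*Step 3: $M$ minimizes $\theta$.* Let $M'$ be any IV model with these observed laws, and write $P',E'$ for its probabilities and expectations. For $x\in T$ and $z\in S$,
$$P'(Y_x=y_S)\ge P'(X_z=x,\ Y_x=y_S)=w(x,S).\tag{4}$$
Weight these inequalities by $y_S$ if $\eta_x>0$ and by $1-y_S$ if $\eta_x<0$, and sum over $S$. This gives $\eta_xE'[Y_x]\ge\eta_xE[Y_x]$, which proves the first assertion. Moreover, $M'$ can have the same $\theta$ as $M$ only if equality holds throughout Eq. (4).

*Step 4: every minimizer has the same cell probabilities.* Suppose that $M'$ has the same $\theta$. By the observed laws, almost surely each $x$ with $S_x\ne\emptyset$ has $Y_x=y_{R_x}$ for a set $R_x\supseteq S_x$ with $w(x,R_x)>0$. For a target, equality in Eq. (4) shows that $Y_x=y_S$ implies $S\subseteq S_x$. Hence, almost surely,
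$$Y_x=y_S\iff S_x=S\qquad(x\in T,\ S\neq\emptyset).\tag{5}$$
For a non-target, $|S_x|\le|R_x|\le m-x+1$.

Evaluate the observable quantity $\sum_{z,x,S}P_z(x,y_S)\,g_x(|S|)/|S|$ in both models. In $M$ it equals $L(m)$, by Eq. (3). Therefore
$$L(m)=E'\sum_{x:\,S_x\ne\emptyset}|S_x|\,\frac{g_x(|R_x|)}{|R_x|}\ \le\ E'\sum_xg_x(|S_x|)\ \le\ L(m).$$
The first inequality uses Eq. (5) for targets and the decreasing ratio for non-targets. Both inequalities must be equalities. So, almost surely in $M'$, the treatment vector is a staircase and
$$Y_x=y_{S_x}\quad\text{whenever }S_x\ne\emptyset.\tag{6}$$
It follows that $P'(S_x=S)=P_z(x,y_S)=w(x,S)$ for $z\in S$.

*Step 5: each state carries a single staircase.* Suppose also that $M'$ has $N$ states. Realize it with all $X_z$ and $Y_x$ independent given $W$, and condition on a state of positive weight. The treatment vector has a product set as its support, and it is independent of the outcomes. By Eq. (5), the cell of each target is constant on this support. By Eq. (6), the cell of each non-target takes at most one nonempty value there.

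Suppose that the support contains more than one vector. Then it contains two that differ in a single arm $z$, where one has $x$ and the other has $x'$. The cells of $x$ and $x'$ differ between the two vectors. So neither treatment is a target, and each of these cells switches between $\{z\}$ and $\emptyset$. The two vectors thus use different sets of non-targets of the same size. This is impossible for two staircases.

Each state $u$ of positive weight therefore carries a single staircase $t_u$. Step 4 gives $w=\sum_u\pi_u\chi(t_u)$, and the choice of $w$ forces $N\ge N^*$. ∎
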